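# Distributed Decision From $o(N/\log^2N)$ Consensus Runs in the Presence of Unknown I.I.D. Weights: The Exact Loss of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-synchronizing sensor network with asymmetric channels agrees on a weighted average of its inputs, with weights that the sensors do not know. Scutari, Barbarossa and Pescosolido cancel the propagation delays with two runs of the network, but spend one more run per sensor to cancel the weights. We determine what can be achieved with fewer runs.

In our model, each run announces the exact weighted sum of the inputs to all $N$ sensors. An input may be any function of the local measurement and of the earlier outputs. The sensors have no other information on the weights. The measurements are i.i.d. The weights are i.i.d. and independent of the measurements, with finite variance and a bounded density that is bounded away from zero on some interval.

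We prove that, with $o(N/\log^2N)$ runs, the best local asymptotic efficiency for estimation and detection in any regular parametric model is exactly $(\mathbb E\gamma)^2/\mathbb E\gamma^2$, where $\gamma$ is a generic weight. One non-adaptive run per parameter already reaches this value. For positive weights and Gaussian observations of a common value, the two-run algorithm is therefore asymptotically minimax among all such protocols. If the weight density dominates a multiple of a Gaussian density, the efficiency bound holds for $o(N)$ runs, and this range is sharp.

## 1. Introduction and Motivations

A radio channel adds the signals that share it, so a sensor network can compute a sum without collecting its terms one at a time. Scutari, Barbarossa and Pescosolido [1] used this fact to reach globally optimal decisions through linearly coupled integrators. Their closed form for the consensus value exhibits two distortions. One is caused by the delays, and it cancels in the ratio of two runs. The other is caused by the asymmetry of the channels: sensor $j$ is weighted by the entry $\gamma_j$ of a left eigenvector of the Laplacian. On a strongly connected network of $N$ nodes, the calibration proposed in [1] learns these entries in $N+1$ scheduled runs.

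That is as many runs as it takes to interrogate each sensor separately, and the cost recurs whenever the channels change. The same cost appears in later work. Eigenvector correction for row-stochastic networks propagates vectors of length $N$ [2], [3]. Over-the-air computation with channel feedback spends one pilot per device [4].

Without calibration, the known schemes lose accuracy. Mergen and Tong [5] found that i.i.d. fading with nonzero mean multiplies the asymptotic variance of type-based multiple access by $\mathbb E\gamma^2/(\mathbb E\gamma)^2$. Banavar, Tepedelenlioğlu and Spanias [6] obtained corresponding losses for amplify-and-forward transmission. These are the closest results to ours, and they concern particular schemes. They leave open whether the loss can be removed by a moderate number of runs that use feedback, nonlinear encoding or a large dynamic range.

The converse bounds that we know do not answer this question. Those of [7]–[9] rely on noise and finite capacity. The impossibility result of [10] relies on anonymous deterministic nodes. Here the nodes have identities and random bits, and each run returns a real number with infinite precision. One run would suffice if the weights were known.

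We study protocols that observe only the weighted sums. We assume i.i.d. measurements and, independently of them, i.i.d. weights satisfying the density conditions of Section 3. For $o(N/\log^2N)$ runs, or $o(N)$ runs when the weight density has a Gaussian lower bound, our contributions are the following:

i) We find the exact local asymptotic limits of estimation and detection. The network is worth a fusion center holding $\kappa N$ measurements, where $\kappa=(\mathbb E\gamma)^2/\mathbb E\gamma^2$.

ii) For Gaussian observations and $o(N/\log^2N)$ runs, we show that the double-step algorithm of [1] is asymptotically minimax. This holds for random positive weights, and also in the worst case over weights in a given positive interval.

iii) We find the exact asymptotic mean square error of computing an average.

iv) We derive these results from one structural theorem. The part of a centered additive statistic that is orthogonal to the linear functions of the weights is asymptotically independent of everything the network computes.

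Section 2 gives the model. Section 3 states and discusses the results, Section 4 evaluates the loss for common channels, and Section 5 concludes. The proofs are in the appendices.

## 2. Reaching Decisions Through Repeated Runs

### 2.1 Protocols

Sensor $j$ holds a measurement $y_j$, and the measurements are i.i.d. Its weight $\gamma_j\in\mathbb R^d$ is unknown and stays fixed during the protocol. The weights are i.i.d. copies of a vector $\gamma$ and are independent of the measurements. The dimension $d$ and the law of $\gamma$ do not depend on $N$. The setting of [1] has $d=1$.

**Definition 1.** A *protocol with $T$ rounds* is a family of measurable functions $s_{j,t}$ with values in $\mathbb R^d$. In round $t$, every node learns
$$
R_t=\sum_{j=1}^N\big\langle \gamma_j,\ s_{j,t}(y_j,R_1,\dots,R_{t-1})\big\rangle . \tag{1}
$$
A decision is any measurable function of the *transcript* $R=(R_1,\dots,R_T)$.

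There is no constraint on power, precision or computation. Private and shared randomness are allowed, and the shared randomness is counted as part of the transcript. A protocol can simulate independent receiver noise with shared randomness, so our converse bounds also hold with such noise.

### 2.2 Networks covered by the model

**Example 1: Self-synchronization as a subroutine.** The system of [1] is
$$
\dot x_i(t)=g_i+\frac K{c_i}\sum_j a_{ij}\big(x_j(t-\tau_{ij})-x_i(t)\big). \tag{2}
$$
On a strongly connected digraph, [1, Theorem 1] shows that all the derivatives converge to
$$
\omega^\star=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i+K\sum_{i,j}\gamma_ia_{ij}\tau_{ij}}, \tag{3}
$$
where $(\gamma_i)$ is a positive left null vector of the Laplacian. Equivalently, $a_{ij}=\bar a_{ij}/\gamma_i$ for a balanced digraph $(\bar a_{ij})$.

Fix any strongly connected balanced digraph and any delays, and let the $\gamma_i$ be unknown. Then (3) can be computed from two rounds of (1). Definition 1 thus covers every procedure that runs (2) repeatedly and chooses $g_i,c_i$ from $y_i$ and the earlier consensus values. It does not cover the use of transients or of local measurements of the gains.

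**Example 2: A cluster with a common receiver.** Suppose that a hub with no measurement of its own hears sensor $j$ with unknown gain $\gamma_j$, and has a perfect broadcast channel back to the sensors. Every sample received by the hub has the form (1). In this case Definition 1 covers all slotted protocols, with or without delays. With complex gains and $M$ receive antennas, we take $d=2M$, and one channel use is simulated by $2M$ rounds.

### 2.3 The linear benchmark

Define
$$
b=\big(\mathbb E\gamma\gamma^{\mathsf T}\big)^{-1}\mathbb E\gamma,\qquad \kappa=\langle b,\mathbb E\gamma\rangle,\qquad h_0(\gamma)=1-\langle b,\gamma\rangle .
$$
Then
$$
\mathbb E[h_0(\gamma)\gamma]=0,\qquad \mathbb E\langle b,\gamma\rangle^2=\kappa,\qquad \mathbb Eh_0(\gamma)^2=1-\kappa . \tag{4}
$$
For $d=1$, $\kappa=(\mathbb E\gamma)^2/\mathbb E\gamma^2$. When $\gamma$ has a density, $\kappa<1$.

Every centered additive statistic splits as
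$$
\sum_jf(y_j)=\sum_jf(y_j)\langle b,\gamma_j\rangle+\sum_jf(y_j)h_0(\gamma_j). \tag{5}
$$
One round computes the first sum on the right. The question is how much further rounds can reveal about the second.

## 3. Exact Limits on Estimation and Detection

We use the following conditions.

- **a1)** The coordinates of $\gamma$ are independent, with finite variances and bounded densities.
- **a2)** Each of these densities is bounded below by a positive constant on some interval.
- **a3)** Each of these densities is bounded below by a positive multiple of some Gaussian density.

Conditions a1) and a2) are assumed throughout. Condition a3) is optional. A sequence of protocols, indexed by $N$, is *short* if $T=o(N/\log^2N)$, or if a3) holds and $T=o(N)$.

**Theorem 1.** *Let the law of the measurements belong to a family indexed by $\xi\in\mathbb R^L$. Assume that the family is differentiable in quadratic mean at $\xi_0$, with nonsingular Fisher information $\mathcal I$. Put $\xi_N(\theta)=\xi_0+\theta/\sqrt N$. Under a1)–a2), every short sequence of protocols has the following properties.*

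1. *Every sequence of decisions with values in a compact metric space has a subsequence that converges in law under $\xi_N(\theta)$, for all $\theta$. The limit is a randomized function, not depending on $\theta$, of one observation from*
$$
\mathcal N(\kappa\mathcal I\theta,\ \kappa\mathcal I). \tag{6}
$$

2. *Every sequence of estimators satisfies*
$$
\lim_{\varrho\to\infty}\ \liminf_{N\to\infty}\ \sup_{|\theta|\le\varrho}\ N\,\mathbb E_{\xi_N(\theta)}\big|\hat\xi_N-\xi_N(\theta)\big|^2\ \ge\ \frac{\operatorname{tr}\mathcal I^{-1}}{\kappa}, \tag{7}
$$
*where the right side is infinite if $\kappa=0$.*

3. *If a sequence of tests has asymptotic false alarm probability at most $\alpha\in(0,1)$ under $\xi_0$, its asymptotic detection probability under $\xi_N(\theta)$ is at most*
$$
\Phi\Big(\Phi^{-1}(\alpha)+\sqrt{\kappa\,\theta^{\mathsf T}\mathcal I\theta}\Big), \tag{8}
$$
*where $\Phi$ is the standard normal distribution function.*

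*Conversely, $L$ non-adaptive rounds, designed for $\xi_0$, produce a statistic with limit law (6), and one round attains (8).*

**Proof.** See Appendix D. ∎

A fusion center with all the measurements has the limit experiment (6) with $\kappa=1$. This is the sense in which the network is worth $\kappa N$ measurements.

For Gaussian observations, the optimum can be reached without knowing $\xi_0$ or the law of the weights. The double-step algorithm of [1], with $c_j=1$, outputs
$$
\hat\xi=\frac{\sum_j\gamma_jy_j}{\sum_j\gamma_j}. \tag{9}
$$

**Corollary 1.** *Let $d=1$ and $y_j\sim\mathcal N(\xi,\sigma_w^2)$ with $\xi\in\mathbb R$. Consider protocols with $2\le T=o(N/\log^2N)$ rounds.*

1. *If the weights are positive, i.i.d. and satisfy a1)–a2), the minimax mean square error over $\xi$ is $(1+o(1))\,\sigma_w^2/(\kappa N)$.*

2. *If the weights are instead arbitrary unknown numbers in $[\gamma_-,\gamma_+]$, with $0<\gamma_-<\gamma_+$, the minimax mean square error over $\xi$ and the weights is*
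$$
(1+o(1))\,\frac{(\gamma_-+\gamma_+)^2}{4\gamma_-\gamma_+}\,\frac{\sigma_w^2}{N}.
$$

*In both cases (9) is asymptotically minimax.*

We next consider the computation of an average, when the law of the measurements is known. Let $\mathcal E_{N,T}(f)$ be the infimum, over protocols with $T$ rounds, of the mean square error in estimating $N^{-1}\sum_jf(y_j)$.

**Theorem 2.** *Assume a1)–a2), and let $f(y_1)$ have finite variance. If $T\ge1$ and $T$ is in the short range, then*
$$
N\mathcal E_{N,T}(f)\to(1-\kappa)\operatorname{Var}f .
$$
*If $\gamma$ is bounded and $|f|\le1$, then for all $1\le T<N$,*
$$
(1-\kappa)\operatorname{Var}f-\frac{CT\log^2N}{N}\ \le\ N\mathcal E_{N,T}(f)\ \le\ \Big(1-\frac{T-1}{N}\Big)(1-\kappa)\operatorname{Var}f, \tag{10}
$$
*where $C$ depends only on the law of $\gamma$.*

Corollary 1 and Theorem 2 are also proved in Appendix D. All these results rest on the next theorem. Put
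$$
\Delta=T\log(eN/T)\ \text{ if a3) holds},\qquad \Delta=T\log^2N\ \text{ otherwise}.
$$
Along a short sequence, $\Delta=o(N)$.

**Theorem 3.** *Assume a1)–a2). Let $f$ and $h$ be real square-integrable functions with $\mathbb Ef(y_1)=0$ and $\mathbb E[h(\gamma)\gamma]=0$. Put*
$$
Z_N=\frac1{\sqrt N}\sum_jf(y_j)h(\gamma_j),\qquad v=\mathbb Ef^2\,\mathbb Eh^2 .
$$

1. *Suppose that $|f|,|h|\le1$ and that $h$ vanishes outside the ball of radius $\rho$. For $N\ge2$, every protocol with $1\le T\le N$ rounds satisfies*
$$
\mathbb E\big(\mathbb E[Z_N\mid R]\big)^2\le C\Delta/N,
$$
*where $C$ depends only on $\rho$ and the law of $\gamma$.*

2. *For general $f$ and $h$, along every short sequence of protocols, $\mathbb E[Z_N\mid R]\to0$ in $L^2$, and*
$$
\mathbb E\big[e^{\mathrm itZ_N}\mid R\big]\to e^{-vt^2/2}\quad\text{in }L^1,\qquad t\in\mathbb R .
$$

**Proof.** See Appendix C. ∎

### 3.1 Impact of the number of runs

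If sensor $j$ transmits the first coordinate vector while the others are silent, everyone learns the first coordinate of $\gamma_j$. It is almost surely nonzero, so the sensor can invert it afterwards.

Calibrate $\lfloor aN\rfloor$ sensors in this way, with $0<a\le1$. Let them send their scores with effective weight one, and let the others use the weight $\langle b,\gamma_j\rangle$. The normalized sum has asymptotic covariance $(a+(1-a)\kappa)\mathcal I$, and the same covariance with the normalized full score. By Le Cam's third lemma, its efficiency is $a+(1-a)\kappa>\kappa$.

Hence the range $T=o(N)$ under a3) is sharp. For positive weights, the number of calibration runs used in [1] is optimal in our model up to a factor of order $\log^2N$.

### 3.2 Effect of the weight distribution

Some continuity of the weights is necessary. If $\gamma_j\in\{1,2\}$, the single output $\sum_j3^j\gamma_j$ reveals all the weights, and a second round computes any sum exactly. Under a1)–a2), by contrast, the optimal efficiency depends only on the first two moments.

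### 3.3 How the converse is obtained

Counting unknowns does not prove Theorem 3, because the protocol is asked for only one number. Instead, we replace a measurement by an independent copy, and shift the weights of a random set of other sensors so that the *entire transcript stays the same*. We show that this is possible for most sensors. The condition $\mathbb E[h(\gamma)\gamma]=0$ makes the shifts nearly cancel in the direction that changes $Z_N$. This yields an approximate Gaussian integration by parts formula for $Z_N$, conditionally on the transcript.

Several ingredients have precedents. Limits on the number of noisy sum queries go back to Dinur and Nissim [11]. Lemma 2 is a continuous analogue of sample compression [12] and of description length bounds for adaptive queries [13]. The independent copies and the counting of half-spaces follow Vapnik and Chervonenkis [14]. Lemma 3 is in the spirit of column selection by Pietsch factorization [15]. The variance computation uses exchangeable pairs as in Chatterjee [16].

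## 4. Numerical Results

The table evaluates the closed forms of Section 3. The loss is $10\log_{10}$ of the inverse efficiency.

| Weights | Efficiency | Loss | Range of $T$ |
|---|---|---|---|
| Rayleigh amplitude | $\pi/4$ | 1.05 dB | $o(N/\log^2N)$ |
| Log-normal amplitude, 6 dB standard deviation | $0.62$ | 2.07 dB | $o(N/\log^2N)$ |
| Exponential | $1/2$ | 3.01 dB | $o(N/\log^2N)$ |
| Worst case in $[1,10]$, Gaussian observations | $40/121$ | 4.81 dB | $o(N/\log^2N)$ |
| Complex Rician, factor 1 | $2/3$ | 1.76 dB | $o(N)$ |

For a fixed number $M$ of antennas with independent complex Rician gains of factor $K_R$, the efficiency is $2MK_R/(1+2MK_R)$.

## 5. Concluding Remarks

For i.i.d. weights satisfying a1)–a2), the loss of the simplest linear scheme is a limit on every short protocol of the form (1). Feedback, nonlinear encoding and infinite precision give no first-order improvement.

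Three questions remain open: i) whether the factor $\log^2N$ can be removed for positive weights, where it comes from approximating part of the weight law by narrow Gaussians; ii) how much a multi-hop network can gain by observing its transients; and iii) what the optimal error exponent is for fixed hypotheses, since Theorem 1 treats local alternatives.

## Appendix A. Preliminary Results on Adaptive Linear Measurements

A Borel function of $r\in\mathbb R^T$, with values in $\mathbb R^{T\times n}$ or $\mathbb R^T$, is *causal* if its row $t$ depends only on $r_1,\dots,r_{t-1}$. Fix a causal matrix $A$. For causal $\beta$ and $z\in\mathbb R^n$, the equation
$$
r=A(r)z+\beta(r)
$$
has exactly one solution, denoted $R_\beta(z)$. We write $A^+$ for the Moore–Penrose inverse.

**Lemma 1.** *Let $\beta,\tilde\beta$ be causal, and put*
$$
\mathcal D=\{r:\beta(r)-\tilde\beta(r)\in\operatorname{range}A(r)\},\qquad u(r)=A(r)^+\big(\beta(r)-\tilde\beta(r)\big).
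$$

1. *The map $z\mapsto\tilde z=z+u(R_\beta(z))$ is a bijection from $R_\beta^{-1}(\mathcal D)$ onto $R_{\tilde\beta}^{-1}(\mathcal D)$. It preserves Lebesgue measure, and $R_{\tilde\beta}(\tilde z)=R_\beta(z)$.*

2. *If $z$ is standard Gaussian and $P$ is the orthogonal projector onto the row space of $A(R_\beta(z))$, then $\mathbb E|Pz|^2\le T$.*

**Proof.** Apply the Gram–Schmidt procedure to the rows of $A(R_\beta(z))$, followed by the coordinate vectors, discarding dependent vectors. This gives an orthonormal basis $e_1,\dots,e_n$. Put $w_s=\langle z,e_s\rangle$ and $O_\beta(z)=w$.

By induction, $e_s$ is a Borel function of $w_1,\dots,w_{s-1}$. Indeed, these numbers determine every output whose row lies in the span of $e_1,\dots,e_{s-1}$. The recursion for $r$ can therefore be followed up to the first row outside that span, or to its end. Hence $O_\beta$ is a norm-preserving bijection, with inverse
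$$
w\mapsto\sum_sw_s\,e_s(w_1,\dots,w_{s-1}).
$$

If $w$ is standard Gaussian, successive conditioning gives, for every $x\in\mathbb R^n$,
$$
\mathbb E\,e^{\mathrm i\langle x,O_\beta^{-1}(w)\rangle+|x|^2/2}=\mathbb E\prod_se^{\mathrm iw_s\langle x,e_s\rangle+\langle x,e_s\rangle^2/2}=1 .
$$
Thus $O_\beta$ preserves Gaussian measure. Since it preserves the norm, it also preserves Lebesgue measure. Part 2 follows from $|Pz|^2\le\sum_{s\le\min(T,n)}w_s^2$.

Now let $r=R_\beta(z)\in\mathcal D$. Then $A(r)\tilde z+\tilde\beta(r)=r$, so $R_{\tilde\beta}(\tilde z)=r$. Exchanging $\beta$ and $\tilde\beta$ gives the inverse map. The points $z$ and $\tilde z$ generate the same basis.

Write $u(r)=\sum_s\alpha_se_s$. The coefficients beyond the rank of $A(r)$ vanish. The others are obtained by forward substitution in the equations $A(r)u=\beta(r)-\tilde\beta(r)$, using the retained rows. This rule defines $\alpha_s$ as a function of $w_1,\dots,w_{s-1}$, even when $r\notin\mathcal D$.

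Our map is therefore a restriction of the composition of $O_\beta$, the triangular map $w_s\mapsto w_s+\alpha_s(w_1,\dots,w_{s-1})$, and $O_{\tilde\beta}^{-1}$. Each of these is a bijection that preserves Lebesgue measure. ∎

The next lemma compares the true transcript with transcripts in which at most $T$ coordinates are heard. For $B\subseteq\{1,\dots,n\}$ and $x\in\mathbb R^B$, let $R^{B,x}$ be $R_0$ evaluated at $x$ padded with zeros. For $B=\emptyset$, integration over $\mathbb R^B$ means evaluation.

**Lemma 2.** *Let $z\in\mathbb R^n$ have independent coordinates with densities at most $H$. For each $B$ with $|B|\le T$, let $\mathcal F_B$ be a Borel set of pairs $(z_{B^c},r)$. Then, for $Q>0$,*
$$
\mathbb P\Big(|z|_1\le Q,\ (z_{B^c},R_0(z))\in\mathcal F_B\text{ for all }B\Big)\le\sum_{|B|\le T}H^{|B|}\int_{|x|_1\le Q}\mathbb P\big((z_{B^c},R^{B,x})\in\mathcal F_B\big)\,dx .
$$

**Proof.** Let $r=R_0(z)$. Among the solutions of $A(r)x=r$ with $|x|_1\le|z|_1$, choose one with smallest support $B$. The columns of $A(r)$ indexed by $B$ are independent. Otherwise we could move along a null vector, without increasing $|x|_1$, until a coordinate vanished. Hence $|B|\le T$, and $R^{B,x}=r$.

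Fix $B$ and $z_{B^c}$. Apply Lemma 1 to the matrix $A_B$, with $\beta=A_{B^c}z_{B^c}$ and $\tilde\beta=0$. Whenever $B$ is the chosen support, $A_B(r)(x-z_B)=\beta(r)$. Since the columns are independent, $x$ is the image of $z_B$ under the map of Lemma 1. Bound the density of $z_B$ by $H^{|B|}$, change variables, average over $z_{B^c}$, and sum over $B$. ∎

## Appendix B. A Selection Lemma

**Lemma 3.** *Let $G,G_1,\dots,G_n$ be positive semidefinite matrices and $k\ge0$ an integer. Suppose that*
$$
\sum_j\min(1,\lambda^{\mathsf T}G_j\lambda)\le\lambda^{\mathsf T}G\lambda+k\qquad\text{for all }\lambda .
$$
*Then some set $J$, omitting at most $6k$ indices, satisfies $\sum_{j\in J}G_j\preceq6G$.*

**Proof.** We may assume $3k<n$. Let $\Sigma\succeq0$ and $\lambda\sim\mathcal N(0,\Sigma)$. The variable $X=\lambda^{\mathsf T}G_j\lambda$ has mean $a_j=\operatorname{tr}(G_j\Sigma)$ and second moment at most $3a_j^2$. For $0\le t\le1$ we have $\min(1,X)\ge tX-t^2X^2/4$. Taking $t=\frac23\min(1,1/a_j)$ gives $\mathbb E\min(1,X)\ge\frac13\min(1,a_j)$. Consequently,
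$$
\sum_j\min(1,a_j)\le3\operatorname{tr}(G\Sigma)+3k . \tag{11}
$$

Order the $a_j$ decreasingly. We claim that $\sum_{j>3k}a_j\le3\operatorname{tr}(G\Sigma)$. This is trivial if $a_{3k+1}=0$. Otherwise it follows from (11) after rescaling $\Sigma$ so that $a_{3k+1}=1$.

Let $\mathcal W=\{w\in[0,1]^n:\sum_j(1-w_j)\le3k\}$. We have shown that, for each $\Sigma\succeq0$ of unit trace, some $w\in\mathcal W$ satisfies
$$
\operatorname{tr}\Big[\Big(\sum_jw_jG_j-3G\Big)\Sigma\Big]\le0 .
$$
By the minimax theorem, one $w\in\mathcal W$ works for all such $\Sigma$. Thus $\sum_jw_jG_j\preceq3G$. Take $J=\{j:w_j\ge1/2\}$. ∎

## Appendix C. Proof of Theorem 3

We include private randomness in $y_j$ and condition on the shared randomness. This is legitimate because every estimate below is uniform over protocols.

Until the last paragraph, assume that $|f|,|h|\le1$ and that $h$ vanishes outside the ball of radius $\rho\ge1$. Fix $\varepsilon\in(0,1/2]$ and put $m=T\log(eN/T)$. Constants denoted by $C$ depend only on $\varepsilon$, $\rho$ and the law of $\gamma$.

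### C.1 Active nodes and masking nodes

Declare each node *active* with probability $1-\varepsilon$, independently, and let $\mathcal A$ be the active set. The weight of an active node is drawn from the law of $\gamma$.

For each weight coordinate of a non-active node, toss a coin with success probability $q\le1/2$. The law used on success is the following, where $z$ is a fresh standard Gaussian variable.

- Under a3), it is the law of $\nu+\sigma z$, where $\nu$ is a constant for each coordinate and $\sigma\le1$ is a constant. Choose $q$ and $\sigma$ so that $q$ times this density lies below the true density.
- Otherwise, choose $\eta\le1$ so that each density is bounded away from zero on an interval of length $4\eta$. Let $\nu$ be uniform on the middle half of that interval. Use the law of $\nu+\sigma z\mathbf 1\{\sigma|z|\le\eta\}$, with $\sigma^2=\eta^2/(6\log N)$. Its density is at most $1/(2\eta)$ and is supported in the interval. So $q$ can again be chosen independently of $N$.

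On failure, use the residual law that makes the mixture equal to the true law. Its density is at most twice the true one. The weights then have the prescribed joint law, and they are independent of $\mathcal A$.

The *Gaussian model* is obtained by deleting the indicator in the second case. Under a3) it is the true model. The two models give identical weights except with probability
$$
2dN e^{-\eta^2/(2\sigma^2)}\le 2d/N^2. \tag{12}
$$
We work in the Gaussian model until Section C.5.

A non-active node whose $d$ coins all succeed is a *masking node*. Each node belongs to the set $\mathcal M$ of masking nodes with probability $p=\varepsilon q^d$. From now on, $z\in\mathbb R^{d|\mathcal M|}$ collects their Gaussian variables.

Let $y'_1,\dots,y'_N$ be independent copies of the measurements, which the protocol does not use. Let $X$ collect the $y_j$, the $y'_j$, the set $\mathcal A$ and the coins. Given $X$, the $dN$ weight coordinates are independent, with densities at most a constant $H$.

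Let $V_j(y,r)$ be the $T\times d$ matrix with rows $s_{j,t}(y,r_1,\dots,r_{t-1})^{\mathsf T}$. The transcript is the solution of
$$
r=\sum_jV_j(y_j,r)\gamma_j .
$$

Apply Lemma 2 to the full weight vector, conditionally on $X$. Take $Q=CN^2/T$, with $C$ so large that $2HQ\ge T$ and, by Markov's inequality, the $\ell^1$ norm of the weights exceeds $Q$ with probability at most $T/N$. The total mass on the right side of the lemma is
$$
\sum_{k\le T}\binom{dN}{k}\frac{(2HQ)^k}{k!}\le\Big(\frac{edN}{T}\Big)^T\Big(\frac{2eHQ}{T}\Big)^T\le e^{Cm}.
$$
Since $e^{-m}\le T/N$, averaging over $X$ gives the following principle, for a suitable constant $C_1$.

> **(P)** For each set $B$ of at most $T$ weight coordinates, let $\mathcal F_B$ be a property of $X$, the weights outside $B$, and a transcript. Suppose that, for all $B$ and $x$, it has probability at most $e^{-C_1m}$ when the transcript is $R^{B,x}$. Then the probability that all the $\mathcal F_B$ hold for the transcript $R$ is at most $2T/N$.

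Call the nodes that have a coordinate in $B$ its *owners*. The transcript $R^{B,x}$ depends only on the owners' measurements.

### C.2 Most active nodes can be masked

For a transcript $r$, define
$$
V=\big[V_j(y_j,r)\big]_{j\in\mathcal M},\qquad D_j=V_j(y_j,r)-V_j(y'_j,r).
$$
Let $J=J(X,r)$ be a largest subset of $\mathcal A$ satisfying
$$
\sum_{j\in J}D_jD_j^{\mathsf T}\preceq C_0VV^{\mathsf T},\qquad C_0=96d/p, \tag{13}
$$
with ties broken lexicographically. For fixed $r$, exchanging $y_j$ and $y'_j$ at an active node does not change $J$.

We claim that, at $r=R$,
$$
\mathbb E|\mathcal A\setminus J|\le Cm . \tag{14}
$$

For $\lambda\in\mathbb R^T$, let $k(\lambda)$ count the nodes for which some entry of $V_j(y_j,r)^{\mathsf T}\lambda$ or $V_j(y'_j,r)^{\mathsf T}\lambda$ exceeds one in modulus. Let $k_{\mathcal M}(\lambda)$ count the masking nodes for which some entry of $V_j(y_j,r)^{\mathsf T}\lambda$ does. A superscript $B$ means that the owners of $B$ are omitted.

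Take $r=R^{B,x}$. Condition on the owners' measurements and on the unordered pairs $\{y_j,y'_j\}$ of the other nodes. The columns involved and their negatives are now at most $4dN$ fixed vectors. Half-spaces in $\mathbb R^T$ have VC dimension $T+1$. By the Sauer–Shelah bound, the conditions $\langle\cdot,\lambda\rangle>1$ produce at most $e^{Cm}$ patterns on these vectors.

Fix a pattern. Each node counted in $k^B$ is counted in $k^B_{\mathcal M}$ with probability at least $p/2$, independently of the others. Chernoff's inequality gives
$$
\mathbb P\big(k^B_{\mathcal M}\le pk^B/4\big)\le e^{-pk^B/16}.
$$
Let $\mathcal F_B$ be the property that $k^B(\lambda)>(4/p)k^B_{\mathcal M}(\lambda)+C_2m$ for some $\lambda$. For large $C_2$, a union bound over the patterns shows that its probability is at most $e^{-C_1m}$.

There are at most $T$ owners. So (P) implies that, with probability at least $1-2T/N$, the transcript $R$ satisfies
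$$
k(\lambda)\le(4/p)k_{\mathcal M}(\lambda)+C_2m+T\qquad\text{for all }\lambda .
$$
On this event,
$$
\sum_{j\in\mathcal A}\min\big(1,|D_j^{\mathsf T}\lambda|^2\big)\le\int_0^1k\big(2\sqrt{d/t}\,\lambda\big)\,dt\le\frac{16d}{p}\,\lambda^{\mathsf T}VV^{\mathsf T}\lambda+C_2m+T .
$$
Lemma 3 gives $|\mathcal A\setminus J|\le Cm$. The exceptional event contributes at most $2T$ to the expectation. This proves (14).

### C.3 The compensating shifts nearly cancel

For $j\in\mathcal A$, put
$$
\delta_j=\big(f(y_j)-f(y'_j)\big)h(\gamma_j),\qquad |\delta_j|\le2 .
$$
For $j\in J$, put $W_j=\sigma^{-1}V^+D_j$ and $u_j=W_j\gamma_j$. By (13), the range of $D_j$ lies in that of $V$. Hence
$$
\sigma Vu_j=D_j\gamma_j . \tag{15}
$$

Let $P=V^+V$, a projector of rank at most $T$, and let $\Lambda=C_0\rho^2/\sigma^2$. Let $J'=\{j\in J:|\gamma_j|\le\rho\}$, and note that $\delta_j=0$ on $J\setminus J'$. From (13),
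$$
\rho^2\sum_{j\in J}W_jW_j^{\mathsf T}\preceq\Lambda P,\qquad \sum_{j\in J'}u_ju_j^{\mathsf T}\preceq\Lambda P . \tag{16}
$$
The Gram matrix $\Gamma_{ij}=\langle u_i,u_j\rangle$, for $i,j\in J'$, thus has rank at most $T$ and norm at most $\Lambda$. Therefore
$$
\sum_j\Gamma_{jj}\le\Lambda T,\qquad\sum_{i,j}\Gamma_{ij}^2\le\Lambda^2T . \tag{17}
$$

We claim that, at $r=R$, the vector
$$
\Psi=\sum_{j\in J'}\delta_ju_j=\sum_{j\in J}\big(f(y_j)-f(y'_j)\big)W_j\,h(\gamma_j)\gamma_j
$$
satisfies
$$
\mathbb E|\Psi|^2\le C\Lambda m . \tag{18}
$$

Let $\Psi^B$ be the second sum without the owners of $B$. Take $r=R^{B,x}$ and condition on $X$, which fixes $J$ and the $W_j$. The terms of $\Psi^B$ are independent. They are centered, because $\mathbb E[h(\gamma)\gamma]=0$.

Their components along a unit vector $e$ are bounded by the numbers $2\rho|W_j^{\mathsf T}e|$, whose squares sum to at most $4\Lambda$. Hoeffding's inequality and a $1/2$-net of the unit sphere in the range of $P$ give
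$$
\mathbb P\big(|\Psi^B|>2t\big)\le5^Te^{-t^2/(8\Lambda)} .
$$

By (16), any $k$ terms of $\Psi$ sum to a vector of norm at most $2\sqrt{\Lambda k}$. Thus $|\Psi-\Psi^B|\le2\sqrt{\Lambda T}$ for every $B$. Principle (P) now gives $|\Psi|^2\le C\Lambda m$, except with probability $2T/N$. Since $|\Psi|^2\le4\Lambda N$ always, (18) follows.

### C.4 An exchange that preserves the transcript

All quantities are now evaluated at $r=R$. On the event $\{j\in J'\}$, let $\Theta_j$ exchange $y_j$ and $y'_j$ and replace $z$ by $z+u_j$.

Fix all the underlying variables other than $z$. The transcript solves $r=\sigma V(r)z+\beta(r)$ for a causal $\beta$. Exchanging the two measurements replaces $\beta$ by $\tilde\beta=\beta-D_j\gamma_j$. By (15) and Lemma 1, $\Theta_j$ preserves $R$. It therefore preserves $J'$, changes the signs of $u_j$ and $\delta_j$, and fixes $u_i$ and $\delta_i$ for $i\ne j$. In particular, it is an involution.

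By Lemma 1 and the exchangeability of $y_j$ and $y'_j$, the map $\Theta_j$ preserves the measure obtained by replacing the Gaussian law of $z$ with Lebesgue measure. Put
$$
\phi_j=\tfrac12\langle z,u_j\rangle+\tfrac14|u_j|^2,\qquad \pi_j=1-\tanh\phi_j .
$$
If $\varphi$ denotes the standard Gaussian density, then
$$
\pi_j\varphi(z)=\frac{2\varphi(z)\varphi(z+u_j)}{\varphi(z)+\varphi(z+u_j)},
$$
which is invariant under $\Theta_j$. Hence, for every bounded random variable $F$,
$$
\mathbb E\big[\mathbf 1_{j\in J'}\,\pi_jF\big]=\mathbb E\big[\mathbf 1_{j\in J'}\,\pi_j\,F\circ\Theta_j\big]. \tag{19}
$$
Moreover, $\phi_j\circ\Theta_j=-\phi_j$, and $\phi_i\circ\Theta_j=\phi_i+\Gamma_{ij}/2$ for $i\neq j$.

Define
$$
Y=\sum_{j\in\mathcal A}\delta_j,\qquad U=\sum_{j\in J'}\delta_j\pi_j .
$$
Apply (19) to $\delta_jF$ and sum over $j$. This gives
$$
\mathbb E[UF]=\tfrac12\,\mathbb E\sum_{j\in J'}\delta_j\pi_j\,(F-F\circ\Theta_j). \tag{20}
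$$
In particular, $\mathbb E[U\mid R]=0$. We prove in two steps that
$$
\mathbb E(Y-U)^2\le C\Delta . \tag{21}
$$

**Step 1: An identity for the error.** Given $\mathcal A$, the $\delta_j$ are independent and centered, so $\mathbb EY^2=\mathbb E\sum_{\mathcal A}\delta_j^2$. Taking $F=Y$ and $F=U$ in (20) gives
$$
\mathbb E[UY]=\mathbb E\sum_{J'}\delta_j^2\pi_j,\qquad \mathbb EU^2=\mathbb E\sum_{J'}\delta_j^2\pi_j+\mathbb E\,\Xi,
$$
where
$$
\Xi=\tfrac12\sum_{i,j\in J',\ i\ne j}\delta_i\delta_j\pi_j\big[\tanh(\phi_i+\Gamma_{ij}/2)-\tanh\phi_i\big].
$$
Taking $F=\delta_j^2\tanh\phi_j$ in (19) gives
$$
\mathbb E\sum_{J'}\delta_j^2\tanh\phi_j=\mathbb E\sum_{J'}\delta_j^2\tanh^2\phi_j .
$$
Combining these identities,
$$
\mathbb E(Y-U)^2=\mathbb E\sum_{\mathcal A\setminus J}\delta_j^2+\mathbb E\sum_{J'}\delta_j^2\tanh^2\phi_j+\mathbb E\,\Xi . \tag{22}
$$

**Step 2: Bounds on the three terms.** The first term is at most $Cm$ by (14).

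Put $\Omega=\sum_{J'}\tanh^2\phi_j$. We use $\tanh^2(a+a')\le2a^2+2|a'|$, together with (16), (17) and part 2 of Lemma 1, to obtain
$$
\mathbb E\,\Omega\le\tfrac12\Lambda\,\mathbb E|Pz|^2+\tfrac12\Lambda T\le\Lambda T . \tag{23}
$$
So the second term is at most $4\Lambda T$.

Expand $\tanh$ to first order in $\Xi$. Since $|\tanh''|\le1$, the remainder is at most $\frac12\sum\Gamma_{ij}^2$. The diagonal terms missing from the linear part are nonnegative, so we may add them. Thus
$$
\Xi\le\tfrac14\Big\langle\sum_{J'}\delta_i(1-\tanh^2\phi_i)u_i,\ \sum_{J'}\delta_j(1-\tanh\phi_j)u_j\Big\rangle+\tfrac12\Lambda^2T .
$$
By (16), both vectors in the inner product lie within $2\sqrt{\Lambda\Omega}$ of $\Psi$. Therefore
$$
\Xi\le\tfrac12|\Psi|^2+2\Lambda\Omega+\tfrac12\Lambda^2T .
$$
By (18) and (23), the right side of (22) is at most $C(\sigma^{-2}m+\sigma^{-4}T)$. Under a3), $\sigma$ is constant. Otherwise $\sigma^{-2}=C\log N$. In both cases (21) follows.

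### C.5 Conclusion of the proof

**Part 1.** Take $\varepsilon=1/2$. In the true model, put $\chi(R)=\mathbb E[Y\mid R]$, choosing a version with $|\chi|\le2N$ everywhere. The set $\mathcal A$ and the copies $y'_j$ are independent of the measurements and weights, and $\mathbb Ef=0$. Hence
$$
\chi(R)=\tfrac12\sqrt N\,\mathbb E[Z_N\mid R].
$$
In the true model, $\mathbb E\chi^2=\mathbb E[2\chi Y-\chi^2]$. The last integrand is bounded by $12N^2$. By (12), passing to the Gaussian model changes its expectation by at most $48d$. In that model,
$$
\mathbb E[2\chi Y-\chi^2]=\mathbb E[2\chi(Y-U)-\chi^2]\le\mathbb E(Y-U)^2\le C\Delta .
$$
This proves part 1.

**Part 2.** We start in the Gaussian model, with $\Delta=o(N)$. Let $S=\sum_{\mathcal A}f(y_j)h(\gamma_j)$, so that $S\circ\Theta_j=S-\delta_j$. For a complex function $\chi$ with $|\chi|\le1$, put
$$
F_t=\chi(R)e^{\mathrm itS/\sqrt N},\qquad\psi(t)=\mathbb EF_t .
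$$
The errors below are uniform in $\chi$, in the protocol, and in $t$ on bounded intervals.

The copies $y'_j$ do not enter $F_t$, so $\mathbb E[SF_t]=\mathbb E[YF_t]$. By (21) and (20),
$$
\begin{aligned}
\psi'(t)&=\frac{\mathrm i}{\sqrt N}\,\mathbb E[UF_t]+o(1)\\
&=\frac{\mathrm i}{2\sqrt N}\,\mathbb E\Big[F_t\sum_{J'}\delta_j\pi_j\big(1-e^{-\mathrm it\delta_j/\sqrt N}\big)\Big]+o(1)\\
&=-t\,\mathbb E\Big[F_t\,\frac1{2N}\sum_{J'}\delta_j^2\pi_j\Big]+o(1).
\end{aligned}
$$
By (14) and (23),
$$
\mathbb E\Big|\sum_{J'}\delta_j^2\pi_j-\sum_{\mathcal A}\delta_j^2\Big|\le Cm+4\sqrt{N\Lambda T}=o(N).
$$
Also, $(2N)^{-1}\sum_{\mathcal A}\delta_j^2\to(1-\varepsilon)v$ in $L^1$. Hence $\psi'(t)=-(1-\varepsilon)vt\,\psi(t)+o(1)$, and integration gives
$$
\mathbb E\big[\chi(R)e^{\mathrm itS/\sqrt N}\big]=e^{-(1-\varepsilon)vt^2/2}\,\mathbb E\chi(R)+o(1).
$$
By (12), this also holds in the true model, where $\mathbb E(Z_N-S/\sqrt N)^2=\varepsilon v$. Take the supremum over $\chi$, let $N\to\infty$, and then let $\varepsilon\to0$. Together with part 1, this proves part 2 for bounded $f$ and bounded, compactly supported $h$.

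In general, approximate $f$ in $L^2$ by bounded centered functions. Approximate $h$ by bounded, compactly supported truncations $h_n$. Fix $\rho_0$ with $\mathbb P(|\gamma|\le\rho_0)>0$, and restore orthogonality by subtracting $\langle a_n,\gamma\rangle\mathbf 1\{|\gamma|\le\rho_0\}$ from $h_n$, where
$$
a_n=\big(\mathbb E[\gamma\gamma^{\mathsf T}\mathbf 1\{|\gamma|\le\rho_0\}]\big)^{-1}\,\mathbb E[h_n(\gamma)\gamma]\to0 .
$$
The summands of $Z_N$ are independent and centered. So the $L^2$ change in $Z_N$ equals the $L^2$ change in $fh$, for every $N$. Both conclusions pass to the limit. ∎

## Appendix D. Proofs of Theorems 1 and 2 and Corollary 1

### D.1 Proof of Theorem 1

Let $\ell$ be the score at $\xi_0$, and put
$$
Z^{(1)}_N=\frac1{\sqrt N}\sum_j\langle b,\gamma_j\rangle\,\ell(y_j),\qquad Z^{(2)}_N=\frac1{\sqrt N}\sum_jh_0(\gamma_j)\,\ell(y_j).
$$
Differentiability in quadratic mean implies that $\mathbb E\ell=0$, and that the log-likelihood ratio of $\xi_N(\theta)$ to $\xi_0$ is
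$$
\theta^{\mathsf T}\big(Z_N^{(1)}+Z_N^{(2)}\big)-\tfrac12\theta^{\mathsf T}\mathcal I\theta+o_P(1)
$$
[17, Theorem 7.2]. In particular, the alternatives are contiguous.

Append to the protocol the $L$ rounds that compute $Z_N^{(1)}$. The sequence remains short. Let $\zeta_N$ be the decision. Along a subsequence, $(\zeta_N,Z_N^{(1)},Z_N^{(2)})$ converges in law under $\xi_0$ to some $(\zeta,Z^{(1)},Z^{(2)})$. By (4), $Z^{(1)}\sim\mathcal N(0,\kappa\mathcal I)$.

Apply Theorem 3 with $h=h_0$ and with $f$ any linear combination of the coordinates of $\ell$. It shows that $Z^{(2)}\sim\mathcal N(0,(1-\kappa)\mathcal I)$ is independent of $(\zeta,Z^{(1)})$.

By Le Cam's third lemma [17, Theorem 6.6], the limit law under a contiguous alternative is the null limit law weighted by the limiting likelihood ratio. After integrating out $Z^{(2)}$, the weight on $(\zeta,Z^{(1)})$ is
$$
\exp\big(\theta^{\mathsf T}Z^{(1)}-\tfrac\kappa2\,\theta^{\mathsf T}\mathcal I\theta\big).
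$$
Under the weighted law, $Z^{(1)}$ has distribution (6), and the conditional law of $\zeta$ given $Z^{(1)}$ is unchanged. This proves part 1 and the attainability of (6).

For part 2, fix $\varrho$ and pass to a subsequence realizing the lower limit. Apply part 1 to $\sqrt N(\hat\xi_N-\xi_0)$ in the one-point compactification of $\mathbb R^L$. By lower semicontinuity of the loss, the lower limit is at least the minimax quadratic risk in (6) over $|\theta|\le\varrho$. For $\kappa>0$, this risk increases to $\operatorname{tr}(\kappa\mathcal I)^{-1}$, the classical minimax risk for a Gaussian mean. For $\kappa=0$, it is at least $\varrho^2$.

Part 3 follows from part 1 and the Neyman–Pearson lemma in (6). If $\kappa\theta\ne0$, thresholding $\theta^{\mathsf T}Z_N^{(1)}$ attains (8). Otherwise a coin toss does. ∎

### D.2 Proof of Theorem 2

We may assume $\mathbb Ef=0$. Append one round that computes the first sum on the right of (5), and call the enlarged transcript $R'$. Let $Z_N$ be as in Theorem 3 with $h=h_0$. Then $N$ times the mean square error is at least
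$$
\mathbb E\operatorname{Var}(Z_N\mid R')=(1-\kappa)\operatorname{Var}f-\mathbb E\big(\mathbb E[Z_N\mid R']\big)^2 .
$$
Part 2 of Theorem 3 gives the asymptotic lower bound. If $\gamma$ is bounded, then $h_0$ is bounded on its support. Part 1 then gives the left side of (10), after rescaling $f$ and $h_0$.

For the upper bound, calibrate $T-1$ sensors as in Section 3.1. In the last round they contribute $f(y_j)$ exactly, while the others transmit $bf(y_j)$. By (4), the error in the sum has second moment $(N-T+1)(1-\kappa)\operatorname{Var}f$. This argument needs no boundedness. ∎

### D.3 Proof of Corollary 1

Given the weights, (9) is unbiased, with variance $\sigma_w^2\sum\gamma_j^2/(\sum\gamma_j)^2\le\sigma_w^2$.

In case 1, $N$ times this variance tends almost surely to $\sigma_w^2/\kappa$. It is uniformly integrable on the event $\sum\gamma_j\ge N\mathbb E\gamma/2$. The complement has exponentially small probability, because the weights are positive. So the expectation has the same limit. The matching lower bound is (7).

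In case 2, let $x$ be the average of the weights. The inequalities $(\gamma_j-\gamma_-)(\gamma_+-\gamma_j)\ge0$ give the Kantorovich bound
$$
\frac{N\sum\gamma_j^2}{(\sum\gamma_j)^2}\le\frac{(\gamma_-+\gamma_+)x-\gamma_-\gamma_+}{x^2}\le\frac{(\gamma_-+\gamma_+)^2}{4\gamma_-\gamma_+}.
$$

For the lower bound, the worst-case risk is at least the risk averaged over any i.i.d. law on $[\gamma_-,\gamma_+]$. Spread mass $\gamma_+/(\gamma_-+\gamma_+)$ uniformly on a short interval at the lower endpoint, and the remaining mass on a short interval at the upper endpoint. This law satisfies a1)–a2), so (7) applies. As the intervals shrink, its $\kappa$ tends to $4\gamma_-\gamma_+/(\gamma_-+\gamma_+)^2$. ∎
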